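# The effective sample in a varying coefficient partially linear model with nearly as many parameters as observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information remains in $n$ i.i.d. observations after $p$ nuisance covariates $Z$ have been eliminated by least squares. The dimension may grow at any rate with $n-p\to\infty$. We assume that the standardized $Z$ has bounded sixteenth moments in every direction, and that its projections of some dimension $o(n-p)$ satisfy a negative moment bound. Neither independent coordinates nor concentration of quadratic forms is required.

We prove that a residual sum of squares is then asymptotically $n-p$ times the residual variance in a *reweighted* population. The approximation is uniform over function spaces of dimension $o(\sqrt{n-p})$ that satisfy moment and identifiability conditions. The weights come from the multivariate $t$ scatter functional of $Z$ with $n-p$ degrees of freedom. They can be dropped for all such spaces if and only if the squared length of the standardized $Z$ is $p+o_P(n)$.

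We apply this to the varying coefficient partially linear model with errors independent of the covariates, under further moment, identifiability and smoothness conditions. We obtain chi-square confidence regions and an explicit asymptotic variance for a fixed number of coefficients, and the rate $(n-p)^{-s/(2s+1)}$ for $s$-smooth coefficient functions. For normal errors and unrestricted nuisance coefficients, the variance and the rate are minimax optimal.

*AMS subject classifications:* primary 62G08; secondary 62G20, 62J05, 60B20.

*Keywords:* Varying coefficient partially linear model; Diverging dimension; Efficiency bound; Least favorable curve; Sample covariance matrix.

## 1. Introduction

A regression analysis often concerns a few effects while adjusting for very many others. The precision that survives the adjustment is then the basic quantity of the problem. We study it in the varying coefficient partially linear model (VCPLM)
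$$Y=X^T\alpha(U)+D^T\theta+Z^T\beta+\varepsilon. \tag{1.1}$$
Here $U\in[0,1]$, the vectors $X\in\mathbb R^q$ and $D\in\mathbb R^l$ have fixed dimensions, and $Z\in\mathbb R^p$ with $p=p_n$. The targets are $\theta$ and the function $\alpha$, while $\beta$ is unrestricted. Any fixed number of independent linear combinations of the constant coefficients can be made into $\theta$ by reparametrization.

For fixed $p$, efficient estimators were given by Ahmad et al. [1] and Fan and Huang [9]. Lam and Fan [14] proved asymptotic normality for $p=o(n^{1/5})$. Li, Lin and Zhu [16] asked how fast $p$ may grow when the covariates are subject to moment conditions alone. With $k$ moments, their bias-corrected empirical likelihood reached $p^{3+2/(k-2)}=o(n)$. They regarded as too restrictive the independent components behind the rate $o(n^{1/2})$ of Chen et al. [5], and they singled out linear combinations of the coefficients as the practically relevant target. A recent improvement of the rate for empirical likelihood is [23]. All these works stay within $p=o(n)$.

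Cattaneo et al. [4] and Jochmans [10] allow $\limsup p/n<1$, as well as heteroskedastic errors and fixed effects. They require $D$ to have nondegenerate variance conditionally on all other covariates, and they assume that no observation dominates the estimator. Their variance is a sample quantity whose limit is not identified.

Such limits belong to random matrix theory. The usual assumptions there are independent components [12], concentration of quadratic forms [2, 6], or an elliptical law [8]. For general laws, bounds up to constants on the least eigenvalue are known when $p/n$ stays away from one [18, 20, 22]. We know of no first-order formula for general laws with $p$ comparable to $n$, still less with $p/n\to1$.

This paper makes two contributions.

1. *The effective sample.* Under one positive and one negative moment condition on $Z$, and whenever $n-p\to\infty$, eliminating $\beta$ acts on residual sums of squares like a thinning of the sample. An observation is kept with an explicit probability $w(Z)$, and $Ew=1-p/n$ (Theorem 1). The thinning generally changes the population. Theorem 2 says exactly when it does not.

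2. *Optimal inference in the VCPLM.* Suppose in addition that the errors are independent of the covariates, and that moment, identifiability and smoothness conditions hold for the rest of the model. Then the classical asymptotic variance for $\theta$ and the classical rate for $\alpha$ remain valid once $n$ is replaced by $n-p$ and the population by the thinned one (Theorem 3). For normal errors, no estimator does better in the minimax sense (Theorem 4).

The proof replaces population moments by observations one at a time. This device is related to the barrier argument of Srivastava and Vershynin [20] and to the martingale interpolation of Cheng and Montanari [6]. In our setting the replacement errors would add up to the equivalent of about $\sqrt n$ observations, which is too much when $n-p$ is small. We therefore restore a fixed point equation each time half of the remaining population part has been used. The restoration is a contraction in the projective metric, in the spirit of Birkhoff [3]; related contraction arguments appear in [17].

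Section 2 defines the estimators, Section 3 states the results, and Section 4 works out examples. The regularity conditions and the proofs of the theorems are in Appendix A, and the lemmas are in Appendix B.

## 2. Profile least squares

The observations are i.i.d. with a law $P$ that may depend on $n$. Put
$$m=n-p,\qquad \Sigma=E(ZZ^T),\qquad z=\Sigma^{-1/2}Z,$$
where $\Sigma$ is assumed nonsingular. Let $\mathbf Z$ be the $n\times p$ design matrix, and let $M$ be the orthogonal projection onto the orthogonal complement of its columns. For a function $f$ of one observation, $\mathbf f=(f_1,\dots,f_n)^T$ is the vector of its sample values. Thus
$$\mathbf f^TM\mathbf f=\min_\gamma\sum_{i=1}^n(f_i-Z_i^T\gamma)^2. \tag{2.1}$$

Suppose that $\alpha$ has smoothness $s$. Let $\mathcal S_\kappa$ consist of the $\mathbb R^q$-valued functions that are polynomials of degree less than $\lceil s\rceil$ on each of $\kappa$ equal subintervals of $[0,1]$. Set
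$$\mathcal F_\kappa=\{D^Tb+X^Ta(U):b\in\mathbb R^l,\ a\in\mathcal S_\kappa\},\qquad K=l+q\kappa\lceil s\rceil .$$
The profile least squares estimator $(\hat\theta,\hat\alpha)$ minimizes $|M(\mathbf Y-\mathbf f)|^2$ over $f\in\mathcal F_\kappa$. Let $\hat\sigma^2$ be the minimum divided by $m-K$.

Let $V$ be the $n\times l$ matrix of residuals from the sample regression of $D$ on $Z$ and on the functions $X^Ta(U)$, $a\in\mathcal S_\kappa$. The increase in the residual sum of squares caused by fixing $\theta$, divided by $\hat\sigma^2$, is
$$\mathcal R(\theta)=(\hat\theta-\theta)^TV^TV(\hat\theta-\theta)/\hat\sigma^2 .$$

The behavior of these statistics is governed by the quadratic form (2.1) on $\mathcal F_\kappa$. For jointly normal variables,
$$\mathbf f^TM\mathbf f=\{1+o_P(1)\}\,m\min_\gamma E(f-Z^T\gamma)^2. \tag{2.2}$$
This is the familiar degrees of freedom correction. It fails for general covariates, and the next section gives its replacement.

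## 3. The effective sample

### 3.1. The thinned population

Let $Q$ be a positive definite solution of
$$Q=n\,E\left(\frac{ZZ^T}{1+Z^TQ^{-1}Z}\right). \tag{3.1}$$
Then $Q/m$ is the scatter functional associated with the multivariate $t$ distribution on $m$ degrees of freedom [7, 11]. An equation of the same form was found by Niu et al. [19] for the inversion bias of randomly subsampled matrices, with sample size of order at least $p\log p$.

Define
$$w(Z)=\frac1{1+Z^TQ^{-1}Z},\qquad dP^*=\frac nm\,w(Z)\,dP. \tag{3.2}$$
Multiplying (3.1) by $Q^{-1}$ and taking traces gives $Ew=m/n$. Hence $P^*$ is the law of an observation that has survived thinning with probability $w(Z)$. We write $E^*$ for expectation under $P^*$.

### 3.2. Asymptotic properties of residual sums of squares

**Theorem 1.** *Let $m\to\infty$, and let $Z$ satisfy the moment conditions* (C1) *and* (C2) *in Appendix A. Then* (3.1) *has a unique positive definite solution for large $n$, the matrix $\mathbf Z$ has rank $p$ with probability tending to one, and*
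$$E\sum_{i=1}^n|M_{ii}-w(Z_i)|=o(m). \tag{3.3}$$
*Further, let $\mathcal F$ be a linear space of functions of dimension $K=o(\sqrt m)$ that satisfies the moment and identifiability condition* (C3). *Then*
$$\sup_{f\in\mathcal F\setminus\{0\}}\left|\frac{\mathbf f^TM\mathbf f}{m\min_\gamma E^*(f-Z^T\gamma)^2}-1\right|\xrightarrow{P}0. \tag{3.4}$$

**Remark 1.** The functions in $\mathcal F$ may be nonlinear functions of $Z$ alone. The range $m\to\infty$ cannot be enlarged: if $f$ is standard normal and independent of a continuous $Z$, then $\mathbf f^TM\mathbf f\sim\chi^2_m$.

**Theorem 2.** *Let $m\to\infty$ and assume* (C1) *and* (C2). *The following are equivalent:*

(a) $(Z^T\Sigma^{-1}Z-p)/n\to0$ *in probability;*

(b) *the total variation distance between $P^*$ and $P$ tends to zero;*

(c) (2.2) *holds uniformly over $\mathcal F$, for every sequence of spaces allowed in Theorem 1, including spaces that involve auxiliary independent variables.*

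A one-sided counterpart of Theorem 1 needs no condition on $Z$.

**Proposition 1.** *For every law of $Z$, all $n$ and $p$, and every square integrable $f$,*
$$E(\mathbf f^TM\mathbf f)\le E\sum_{i=1}^nM_{ii}f_i^2 .$$

### 3.3. Estimation and inference in the VCPLM

Define the $l\times l$ matrix $B_n$ by
$$b^TB_nb=\min_{a,\gamma}E^*\{D^Tb-X^Ta(U)-Z^T\gamma\}^2,$$
where $a$ ranges over $L^2([0,1];\mathbb R^q)$. Under our conditions the minimizing $a$ is $\mu_nb$ for a $q\times l$ matrix function $\mu_n$. This is the least favorable direction in the thinned population.

**Theorem 3.** *Let $m\to\infty$. Assume* (C1), (C2), *the moment and identifiability conditions* (C4) *and* (C5), *and condition* (C6), *under which $\alpha$ has Hölder smoothness $s$ and $\varepsilon$ is independent of the covariates with variance $\sigma^2$. The following hold along every sequence of parameter values.*

(a) *If $s>1/2$ and $\kappa\asymp m^{1/(2s+1)}$, then $\int|\hat\alpha-\alpha|^2=O_P(m^{-2s/(2s+1)})$.*

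(b) *If $s>1$, $\kappa^2/m\to0$ and $m\kappa^{-2s}\to0$, then $\mathcal R(\theta)\xrightarrow{d}\chi^2_l$. If the compactness condition* (C7) *on $\mu_n$ also holds, then*
$$\sqrt m\,B_n^{1/2}(\hat\theta-\theta)\xrightarrow{d}N(0,\sigma^2I_l).$$

Thus $\mathcal R(\theta)$ and a chi-square quantile give an asymptotically exact confidence region. The function $w$ need not be estimated. For $s=2$, one may take $\kappa\asymp m^{1/3}$ in (b).

**Theorem 4.** *Let $m\to\infty$. Assume* (C1), (C2) *and* (C4)–(C6), *with $s>1/2$ and normal errors. Let $\tilde\alpha$ and $\tilde\theta$ be arbitrary estimators, which may use $\sigma$ and the law of the covariates. Take suprema and infima over all $\theta$ and $\beta$ and all $\alpha$ allowed by* (C6).

(a) *For some $c>0$,*
$$\liminf_n\ \sup P\Big(\int|\tilde\alpha-\alpha|^2\ge c\,m^{-2s/(2s+1)}\Big)>0.$$

(b) *If* (C7) *holds, then for each $b\ne0$ and $y>0$,*
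$$\limsup_n\ \inf P\Big\{\sqrt m\,|b^T(\tilde\theta-\theta)|\le y\sigma(b^TB_n^{-1}b)^{1/2}\Big\}\le P\{|N(0,1)|\le y\}.$$

**Remark 2.** The lower bounds hold for each sequence of covariate laws that satisfies the conditions. So $\sigma^2(mB_n)^{-1}$ is the efficiency bound for the given design law.

**Remark 3.** Theorem 3(b) uses undersmoothing, and the moment orders have not been optimized. We make no claim about the empirical likelihood ratio for the whole coefficient vector. Designs with many fixed effects, which are covered in [4, 10], violate (C1).

## 4. Examples

**Example 1 (the information changes).** Let $Z=S\sqrt p\,\Theta$, $D=S\xi$ and $X=1$. Here $\Theta$ is uniform on the unit sphere, $S$ has a fixed nondegenerate law on $[1/2,2]$, $\xi$ is standard normal and $U$ is uniform, all independently.

By uniqueness and rotation invariance, $Q$ is a multiple of the identity. Hence $w=(1+t_nS^2)^{-1}$, with $t_n$ determined by $Ew=m/n$. If $m\to\infty$ and $m/n\to0$, then $t_n\to\infty$ and $B_n\to1/E(S^{-2})$. Formula (2.2) would give $E(S^2)$, and would understate the variance of $\hat\theta$ by the factor $E(S^2)E(S^{-2})>1$. An elliptical effect of this kind was found in [8] for $\lim p/n<1$.

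**Example 2 (the estimand changes).** With the same design, let $Y=g(S)D+\varepsilon$ for a bounded $g$ and an independent normal error. Regress $Y$ on $(D,Z)$. Theorem 1, applied to the span of $Y$ and $D$, shows that the coefficient of $D$ converges to $Eg(S)$ when $m\to\infty$ and $m/n\to0$. The population regression coefficient is $E\{g(S)S^2\}/E(S^2)$.

**Example 3 (condition (C2) cannot be dropped).** Let $Z$ equal $(\zeta^T,0)^T$ or $(0,\zeta^T)^T$ with probability $1/2$ each, where $\zeta\sim N(0,I_{p/2})$. Then (C1) holds. If the two types occur $n_1$ and $n_2$ times, $M$ has rank $(n_1-p/2)_++(n_2-p/2)_+$. When $m=o(\sqrt n)$, this rank is of order $\sqrt n$. Thus (3.4) fails even for an independent normal $f$.

## Appendix A. Proof of the theorems

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_k$ for the $L^k(P)$ norm. The constant $L\ge1$ below does not depend on $n$.

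**(C1)** $\|(u^Tz)^2\|_8\le L$ for all unit vectors $u$.

**(C2)** There are positive integers $d=d_n=o(m)$ such that $\|(n^{-1}+|\Pi z|^2/d)^{-1}\|_8\le L$ for every orthogonal projection $\Pi$ of rank $d$ on $\mathbb R^p$.

**(C3)** For every $f\in\mathcal F$, and for an orthonormal basis $\phi_1,\dots,\phi_K$ of $\mathcal F$,
$$\min_\gamma E(f-Z^T\gamma)^2\ge Ef^2/L,\qquad \|E(f^2\mid Z)\|_8\le L\,Ef^2,\qquad \Big\|\sum_k\phi_k^2\Big\|_8\le LK.$$

**(C4)** $\||X|^2+|D|^2\|_8\le L$, and $\|E[\{X^Ta(U)\}^2\mid Z]\|_8\le L\int|a|^2$ for all $a$.

**(C5)** $E\{D^Tb+X^Ta(U)-Z^T\gamma\}^2\ge(|b|^2+\int|a|^2)/L$ for all $b$, $a$ and $\gamma$.

**(C6)** The components of $\alpha$ lie in the Hölder ball of order $s$ and radius $L$. The error is independent of the covariates and has a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$.

**(C7)** The functions $\mu_n$ form a relatively compact set in $L^2[0,1]$.

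Condition (C2) is void if $d>p$, so it is no restriction when $p=o(n)$. It holds with $d=17$ if the 17-dimensional projections of $z$ have uniformly bounded densities. Thus (C1) and (C2) cover all mixtures of centered normal laws with covariance eigenvalues in a fixed compact subset of $(0,\infty)$. They also cover any vector with bounded directional sixteenth moments, once independent isotropic normal noise of fixed variance is added.

The second part of (C4) holds, for example, when $X$ and the conditional density of $U$ given $Z$ are bounded. Condition (C7) follows from a uniform Hölder bound of any positive order.

### Notation

In Appendix B and the proof of Theorem 1, the positive constants $c$ and $C$ depend only on $L$. In the other proofs they may also depend on $s,q,l$ and $\sigma$. The symbol $\preceq$ denotes the order of symmetric matrices, and $B=(1\pm\eta)A$ means $(1-\eta)A\preceq B\preceq(1+\eta)A$.

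The ratio in (3.4) is unchanged when a linear function of $Z$ is subtracted from $f$. Replace each $f\in\mathcal F$ by its residual from the $L^2(P)$ projection on $Z$. Let $\psi$ be the vector formed by an orthonormal basis of the resulting space, and put $x=(z^T,\psi^T)^T$. Then $E(xx^T)=I$.

For a unit vector $u$, let $g_u=E\{(u^Tx)^2\mid z\}$, so that $Eg_u=1$. Conditions (C1) and (C3) and Minkowski's inequality give $\||\psi|^2\|_8\le CK$, and then
$$\|g_u\|_8\le C,\qquad \|z^THz\|_8\le L\operatorname{tr}H,\qquad \||Bx|^2\|_8\le CK\|B\|^2, \tag{A.1}$$
for $H\succeq0$ and $\operatorname{rank}B\le K$.

For a positive definite matrix $A$ of order $p+K$, let $R_A$ be the inverse of its upper left $p\times p$ block, and define
$$\tau_A=1+\operatorname{tr}R_A,\qquad \omega_A(z)=\frac1{1+z^TR_Az},\qquad \Psi(A)=\tilde E(\omega_Axx^T).$$
Here $\tilde E$, like $\|\cdot\|_k$, integrates over a new observation with $A$ held fixed. For $\lambda\le1\le\Lambda$,
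$$\lambda A\preceq B\preceq\Lambda A\quad\Longrightarrow\quad \lambda\omega_A\le\omega_B\le\Lambda\omega_A,\quad \tau_A/\Lambda\le\tau_B\le\tau_A/\lambda, \tag{A.2}$$
and the one-sided implications hold separately.

Define the Schur complement $S(A)$ by $b^TS(A)b=\min_\gamma(\gamma^T,b^T)A(\gamma^T,b^T)^T$. The map $S$ is increasing and homogeneous, and $S(A)^{-1}$ is the lower right block of $A^{-1}$.

Call $(G,t,A)$ *balanced* if $G\succeq0$, $t>0$, $A\succ0$ and
$$A=G+t\Psi(A).$$
The matrix $G$ will collect the observations already used, and $t\Psi(A)$ will stand in for those still to come. Lemma B.2 provides balanced triples $(0,N,A_N)$ for $N$ near $n$, with $\omega_{A_n}=w$.

Extend the sample to an infinite i.i.d. sequence, and put $G_k=\sum_{i\le k}x_ix_i^T$. Then (3.4) says that $S(G_n)=\{1\pm o_P(1)\}S(A_n)$.

### Proof of Theorem 1

We may assume $K\ge1$, taking the span of an independent normal variable if no space is given. Existence and uniqueness of $Q$ follow from Lemma B.2.

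Fix integers $N=N_n$ with $m/2\le N-p\le2m$. Choose $t_1$, $t_2$ and an integer $h$ such that each term of
$$d+K^2,\quad t_1,\quad t_2,\quad h,\quad m$$
is of smaller order than the next.

*Step 1. Replacing the population part.* Start from $(0,N,A_N)$ and apply Lemma B.4 repeatedly, each time to the next unused observations. Stop when $t<t_1$ or when an application fails. The length of a block is determined before the block starts, so its observations are conditionally i.i.d.

Each successful application multiplies $t$ by a factor in $[1/3,2/3]$. The numbers $\eta=(K^2/t)^{1/3}$ therefore sum to at most $C(K^2/t_1)^{1/3}=o(1)$ along every path. Consequently $\tau$ stays within a factor $1+o(1)$ of $\tau_{A_N}\le Cn/m$, and the lemma remains applicable. The total probability of failure is $o(1)$.

Outside the failure event we reach, at a stopping time $J$, a balanced triple $(G_J,t,A)$ with $t_1/3\le t<t_1$ and
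$$S(A)=\{1\pm o(1)\}S(A_N),\qquad \tilde E|\omega_A-\omega_{A_N}|=o(m/n). \tag{A.3}$$
In each block, the decrease of $t$ differs from the block length by at most $C\eta t$. Summing gives
$$J=N+o(n). \tag{A.4}$$

*Step 2. Removing what is left.* Write $H=t\Psi(A)$ and $\tau=\tau_A$. Lemma B.1 gives $\|A^{-1}\|\le C\tau/t_1$, and then $H\preceq(Ct_1/\tau)I$. The matrix $A^{-1}-\operatorname{diag}(R_A,0)$ is positive semidefinite of rank $K$, so $\operatorname{tr}A^{-1}\le2\tau$.

Let $\mathcal U=\{u:|u|=1,\ u^TAu\le t_2/\tau\}$. For $u=(\gamma^T,b^T)^T\in\mathcal U$, (A.3) and Lemma B.2 give
$$cm|b|^2\le b^TS(A)b\le t_2 .$$
Thus $|b|=o(1)$ uniformly on $\mathcal U$. By (C1) and Hölder's inequality, $\tilde E|u^Tx|\ge|\gamma|/L-|b|\ge c$.

We now use the small-ball method [13]. Condition on the first $J$ observations. Symmetrization and contraction [15], followed by the Cauchy–Schwarz inequality, give
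$$E\sup_{u\in\mathcal U}\Big|\sum_{i=J+1}^{J+h}(|u^Tx_i|-\tilde E|u^Tx|)\Big|\le4\Big(\frac{t_2}{\tau}\,h\operatorname{tr}A^{-1}\Big)^{1/2}=o(h).$$
With probability tending to one, therefore, $\sum_{i=J+1}^{J+h}(u^Tx_i)^2\ge ch\ge t_2/\tau$ for all $u\in\mathcal U$. Unit vectors outside $\mathcal U$ already satisfy $u^TAu>t_2/\tau$. Hence $G_{J+h}+H\succeq(t_2/\tau)I$, which implies $H\preceq(Ct_1/t_2)(G_{J+h}+H)$. We conclude that, with probability tending to one,
$$G_J\preceq A\preceq\{1+o(1)\}G_{J+h}. \tag{A.5}$$

*Step 3. Locating $J$.* We claim that
$$J=N+o_P(m). \tag{A.6}$$

Let $M^{(k)}$ be the residual projection for $z_1,\dots,z_k$, and let $r_k$ be its rank. By (C2), a subspace of codimension at least $d$ has probability at most $(L/n)^8$. If the first $p$ observations span a subspace of codimension at least $d$, then one of them fell into such a subspace spanned by its predecessors. Thus, for $k\ge p$,
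$$r_k\ge k-p,\qquad P(r_k\ge k-p+d)\le p(L/n)^8. \tag{A.7}$$

Define
$$\pi_k=E(M^{(k+1)}_{k+1,k+1}\mid z_1,\dots,z_k)=\lim_{\epsilon\downarrow0}\tilde E\,\omega_{G_k+\epsilon I}.$$
This sequence increases with $k$. Adding an observation cannot decrease a diagonal entry of the residual projection. By exchangeability,
$$E\pi_k=\frac{Er_{k+1}}{k+1},\qquad E\pi_k^2\le E\big(M^{(k+2)}_{k+1,k+1}M^{(k+2)}_{k+2,k+2}\big)\le\frac{Er_{k+2}^2}{(k+1)(k+2)}.$$
Together with (A.7), this shows that $k\pi_k/(k-p)\to1$ in probability whenever $k-p\asymp m$.

It suffices to prove (A.6) along subsequences on which $m/n$ converges. If the limit is positive, (A.4) is enough. Suppose that it is zero. By (A.2), (A.3) and (A.5), with probability tending to one,
$$\pi_J\le\{1+o(1)\}\frac{N-p}{n},\qquad \pi_{J+h}\ge\{1-o(1)\}\frac{N-p}{n}.$$
For fixed $\epsilon\in(0,1/4)$, put $k_\pm=N\pm\lceil\epsilon m\rceil$. Then $\pi_{k_\pm}=\{1+o_P(1)\}(N-p\pm\epsilon m)/n$. Monotonicity forces $J<k_+$ and $J+h>k_-$ with probability tending to one. Since $h=o(m)$, (A.6) follows.

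*Step 4. Conclusion.* Fix $\delta\in(0,1/4)$ and apply the preceding steps with $N_\pm=n\pm\lfloor\delta m\rfloor$. With probability tending to one, $J\ge n$ for $N_+$, and $J+h\le n-1$ for $N_-$. By (A.3) and (A.5), $G_{n-1}$ is then nonsingular and
$$\{1-o(1)\}S(A_{N_-})\preceq S(G_n)\preceq\{1+o(1)\}S(A_{N_+}).$$
Lemma B.2 gives $A_{N_\pm}=(1\pm C\delta^{1/3})A_n$. Letting $\delta\downarrow0$ proves (3.4).

The same argument for $N_-$ gives $\tilde E(w-\omega_{G_{n-1}})_+\le\{C\delta+o(1)\}m/n$ with probability tending to one. When $G_{n-1}$ is nonsingular, $M_{nn}=\omega_{G_{n-1}}(z_n)$. In all cases, the conditional mean of $(w(Z_n)-M_{nn})_+$ given the earlier observations is at most $m/n$. Hence
$$E(w(Z_n)-M_{nn})_+=o(m/n).$$
By (A.7), $EM_{nn}-Ew=o(m/n)$. These two relations and exchangeability give (3.3). □

### Proof of Theorem 2

Put $\bar w=(n/m)w$, which is bounded in $L^8$ by Lemma B.2. For the equivalence of (a) and (b), we use Lemmas B.1–B.3 with $K=0$.

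Suppose (b) holds. Then $\bar w\to1$ in $L^2$, so $\|A_n/m-I\|=\|E\{(\bar w-1)zz^T\}\|\to0$. Since
$$1/\bar w=\{m+z^T(A_n/m)^{-1}z\}/n$$
and $E|z|^2\le n$, (a) follows.

Suppose (a) holds, and take $A=mI$, for which $\tau_A=n/m$. Then $(n/m)\omega_A=n/(m+|z|^2)\to1$ in probability, and in $L^2$ by Lemma B.1. Thus $A=\{1\pm o(1)\}n\Psi(A)$. Lemma B.3 yields a balanced $(0,t',A')$ with $(n/m)\omega_{A'}\to1$ in $L^1$. By Lemma B.2(i), $\omega_{A'}-w$ has constant sign. Its mean is $o(m/n)$, so (b) follows.

Under (b), (A.1) gives $\|E\{(\bar w-1)xx^T\}\|\to0$ for every admissible space, and Theorem 1 gives (c). Conversely, apply (c) and Theorem 1 to $f=\xi(1+1_{\{\bar w>1\}})^{1/2}$, with $\xi$ an independent standard normal variable. This gives $E(\bar w-1)_+\to0$, which is (b). □

### Proof of Proposition 1

The matrices $M^\epsilon=(I+\mathbf Z\mathbf Z^T/\epsilon)^{-1}$ are bounded and converge to $M$ as $\epsilon\downarrow0$. By exchangeability it suffices to prove $E(f_1f_2M^\epsilon_{12})\le0$.

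Condition on observations $3,\dots,n$. For $i=1,2$, put
$$v_i=\Big(\epsilon I+\sum_{j\ge3}Z_jZ_j^T\Big)^{-1/2}Z_i,\qquad a_i=(1+|v_i|^2)^{-1/2},\qquad y_i=a_iv_i .$$
The upper left $2\times2$ block of $M^\epsilon$ is the inverse of $I+(v_i^Tv_j)_{i,j\le2}$. Hence
$$M^\epsilon_{12}=-a_1a_2\sum_{k\ge0}(y_1^Ty_2)^{2k+1}.$$
All terms have the same sign and $|M^\epsilon_{12}|\le1$, so we may integrate termwise. The conditional mean of $f_1f_2M^\epsilon_{12}$ is $-\sum_k|E(f_1a_1y_1^{\otimes(2k+1)})|^2\le0$. □

### Proof of Theorem 3

For $f=D^Tb+X^Ta(U)$, conditions (C4) and (C5) give $Ef^2\asymp|b|^2+\int|a|^2$ and the first two parts of (C3). Lemma B.2 uses only these two parts, so
$$c\Big(|b|^2+\int|a|^2\Big)\le\min_\gamma E^*(f-Z^T\gamma)^2\le E^*f^2\le C\Big(|b|^2+\int|a|^2\Big). \tag{A.8}$$
In particular, $\mu_n$ exists and $cI\preceq B_n\preceq CI$.

On $\mathcal S_\kappa$ we have $\sup|a|^2\le C\kappa\int|a|^2$. An orthonormal basis of $\mathcal F_\kappa$ therefore satisfies $\sum_k\phi_k^2\le C(|D|^2+\kappa|X|^2)$. In both parts of the theorem $\kappa^2=o(m)$, so Theorem 1 applies to $\mathcal F_\kappa$.

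Choose $\alpha_\kappa\in\mathcal S_\kappa$ with $\sup|\alpha-\alpha_\kappa|\le C\kappa^{-s}$, and put $e=X^T(\alpha-\alpha_\kappa)(U)$. Let $\xi$ be an independent standard normal variable. Each of $\xi$ and $\xi+\kappa^se$ spans a space that satisfies (C3). Theorem 1 and the triangle inequality give
$$|M\mathbf e|^2=O_P(m\kappa^{-2s}). \tag{A.9}$$

(a) Let $f=D^T(\hat\theta-\theta)+X^T(\hat\alpha-\alpha_\kappa)(U)$. Then $M\mathbf f$ is the projection of $\boldsymbol\varepsilon+M\mathbf e$ on a space of dimension at most $K$ determined by the covariates. So $|M\mathbf f|^2=O_P(\kappa+m\kappa^{-2s})$. By (3.4) and (A.8),
$$\int|\hat\alpha-\alpha|^2=O_P(\kappa/m+\kappa^{-2s}),$$
which proves (a).

(b) Define $B_{n,\kappa}$ like $B_n$, with $a$ restricted to $\mathcal S_\kappa$. Minimizing over $a$ in (3.4) gives
$$V^TV/m=B_{n,\kappa}+o_P(1),\qquad cI\preceq B_{n,\kappa}\preceq CI .$$

We next show that each column $v$ of $V$ satisfies
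$$\max_iv_i^2=o_P(m). \tag{A.10}$$
Let $\zeta_i$ be independent random signs and fix $\delta\in(0,1/2)$. Let $F_\pm$ be the residual sum of squares of the regression defining $v$, when observation $i$ receives weight $1\pm\delta\zeta_i$. Since $v$ is orthogonal to the regressors, completing the square gives
$$-2\delta^2|v|^2\le F_\pm-|v|^2\mp\delta\sum_i\zeta_iv_i^2\le0 .$$

Multiplying $Z$ and all functions in $\mathcal F_\kappa$ by $(1\pm\delta\zeta)^{1/2}$ preserves second moments. It also preserves (C1)–(C3), with a larger constant. The two signs give the same law, so Theorem 1 implies $F_+-F_-=o_P(m)$. Hence
$$\Big|\sum_i\zeta_iv_i^2\Big|\le\delta|v|^2+o_P(m)$$
for every $\delta$, and this sum is $o_P(m)$. Given the data, its absolute value is at least $\max_iv_i^2$ with probability at least $1/2$. This proves (A.10).

Now
$$(V^TV)^{1/2}(\hat\theta-\theta)=(V^TV)^{-1/2}V^T(\boldsymbol\varepsilon+M\mathbf e).$$
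The contribution of $\mathbf e$ is $o_P(1)$ by (A.9). By (A.10) and the Lindeberg theorem, applied conditionally on the covariates, the left side converges to $N(0,\sigma^2I_l)$.

Let $M'$ be the residual projection of the full regression. It has rank $m-K$ with probability tending to one. Its diagonal entries lie in $[0,1]$, so the weak law for weighted means gives $\sum_iM'_{ii}\varepsilon_i^2/(m-K)\to\sigma^2$ in probability. The off-diagonal part of $\boldsymbol\varepsilon^TM'\boldsymbol\varepsilon$ has conditional variance at most $2\sigma^4(m-K)$. With (A.9), this proves $\hat\sigma^2\to\sigma^2$ in probability, and hence the chi-square limit.

Finally, by orthogonality and (A.8), $\|B_{n,\kappa}-B_n\|$ is at most a constant times the squared $L^2$ error in approximating the columns of $\mu_n$ from $\mathcal S_\kappa$. This error tends to zero uniformly on relatively compact sets. The last assertion follows from (C7). □

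### Proof of Theorem 4

Give $\beta$ the prior $N(0,\lambda_nI)$. Conditionally on the covariates, $\mathbf Z\beta+\boldsymbol\varepsilon$ is then normal with precision matrix $(\sigma^2I+\lambda_n\mathbf Z\mathbf Z^T)^{-1}$. For fixed $n$, this converges to $M/\sigma^2$ as $\lambda_n\to\infty$. We choose $\lambda_n$ so large that the difference has operator norm $o_P(1/n)$. It is then negligible in the calculations below.

(a) Set $\theta=0$ and $\kappa=\lceil m^{1/(2s+1)}\rceil$. Let $\varphi\neq0$ be smooth and supported in $(0,1)$. Consider
$$\alpha_1(u)=c_0\kappa^{-s}\sum_{k=0}^{\kappa-1}\iota_k\varphi(\kappa u-k),\qquad \iota\in\{0,1\}^\kappa,$$
with the other components zero. For small $c_0$, these functions satisfy (C6). The Varshamov–Gilbert bound [21] provides at least $2^{\kappa/8}$ of them with mutual $L^2$ distances at least $cc_0\kappa^{-s}$.

The span of the functions $X_1\varphi(\kappa U-k)$ satisfies (C3), by the argument used for $\mathcal F_\kappa$. By Theorem 1 and (A.8), with probability tending to one, all conditional Kullback–Leibler divergences between the hypotheses are at most $Cc_0^2m\kappa^{-2s}\le Cc_0^2\kappa$. For small $c_0$, Fano's inequality proves (a).

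(b) Fix $k$ and $\nu$. Let the components of $\alpha$ be polynomials of degree at most $k$, expanded in an orthonormal basis of $L^2[0,1]$. Give $\theta$ and these coefficients independent $N(0,\nu/m)$ priors. The prior probability that $\alpha$ violates (C6) tends to zero.

Let $B_n^{(k)}$ be defined like $B_n$, with $a$ restricted to these polynomials. The posterior of $b^T\theta$ is normal. By Theorem 1 and (A.8), its variance is
$$\frac{\sigma^2}{m}\big\{b^T(B_n^{(k)})^{-1}b+O(1/\nu)+o_P(1)\big\}.$$
Among intervals of a given length, the one centered at the posterior mean has the largest posterior probability. This bounds the prior average of the probability in (b), and hence its infimum up to $o(1)$. By (C7), $B_n^{(k)}-B_n\to0$ uniformly in $n$ as $k\to\infty$. Letting $n$, then $\nu$, then $k$ tend to infinity proves (b). □

## Appendix B. Some lemmas

Throughout, $n$ is sufficiently large and (C1)–(C3) hold. Lemmas B.1–B.3 do not use the last part of (C3), and they also hold for $K=0$.

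**Lemma B.1.**

(i) *Let $a\ge0$, $H\succeq0$ and $T=a+\operatorname{tr}H>0$. If $\|H\|\le T/(2d)$, then*
$$\|\{n^{-1}+(a+z^THz)/T\}^{-1}\|_8\le2L.$$

(ii) *For every $A\succ0$, $\Psi(A)\succeq(c/\tau_A)I$.*

(iii) *If $\|R_A\|\le\tau_A/(2d)$ and $\tau_A\le10n$, then $\|\omega_A\|_8\le C/\tau_A$ and $\Psi(A)\preceq(C/\tau_A)I$.*

**Proof.** (i) The claim is immediate if $a\ge T/2$. Otherwise the eigenvalues of $dH/\operatorname{tr}H$ lie in $[0,1]$ and sum to $d$. This matrix is therefore a convex combination of projections of rank $d$. Use (C2), the convexity of $y\mapsto1/y$ and Minkowski's inequality.

(ii) For a unit vector $u$, the Cauchy–Schwarz inequality and (A.1) give
$$1=(\tilde Eg_u)^2\le\tilde E(\omega_Ag_u)\,\tilde E(g_u/\omega_A)\le C\tau_A\,u^T\Psi(A)u .$$

(iii) The variable $y=(1+z^TR_Az)/\tau_A$ is at least $1/(10n)$. So $\tau_A\omega_A=1/y\le11/(n^{-1}+y)$. Apply (i), and then (A.1). □

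**Lemma B.2.**

(i) *If $(0,t,A)$ and $(0,t',A')$ are balanced and $t\le t'$, then $A\preceq A'$.*

(ii) *For each integer $N$ with $m/2\le N-p\le2m$, there is a unique balanced triple $(0,N,A_N)$. It satisfies*
$$\tilde E\omega_{A_N}=1-p/N,\qquad \tau_{A_N}\asymp n/m,\qquad \|\omega_{A_N}\|_8\le Cm/n,\qquad cmI\preceq A_N\preceq CmI.$$

(iii) *If $|N-n|\le\delta m$ and $\delta\le1/2$, then $\tilde E|\omega_{A_N}-w|\le2\delta m/n$ and $A_N=(1\pm C\delta^{1/3})A_n$.*

**Proof.** (i) Let $\lambda$ be the largest number with $\lambda A\preceq A'$. If $\lambda<1$, then $\omega_{A'}\ge\lambda/(\lambda+z^TR_Az)>\lambda\omega_A$ everywhere. Hence $A'\succ\lambda A$, a contradiction.

(ii) We use the existence theorem for the $t$ scatter functional [7, 11]. It states that $Q=NE\{zz^T/(1+z^TQ^{-1}z)\}$ has a positive definite solution if $N>p$ and every linear subspace of codimension $j\in\{1,\dots,p\}$ has probability less than $1-j/N$.

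For $j<d$, this probability is at most $1-L^{-2}$ by (C1), while $d/N\to0$. For $j\ge d$, it is at most $(L/n)^8<1-p/N$ by (C2). So a solution exists, and we put $A_N=NE\{xx^T/(1+z^TQ^{-1}z)\}$. Uniqueness follows from (i), and the mean of $\omega=\omega_{A_N}$ follows by taking traces.

Write $\tau=\tau_{A_N}$. Lemma B.1(ii) gives $\|R_{A_N}\|\le C\tau/N$, so Lemma B.1(i) applies to $y=1/(\tau\omega)$. Splitting according to whether $y\ge1/n$, and using $\omega\le1$, we get
$$m/(4n)\le\tilde E\omega\le C/\tau+Cn^{-8}.$$
Thus $\tau\le Cn/m$. Jensen's inequality gives $\tau\ge1/\tilde E\omega\ge n/(4m)$. The remaining bounds follow from Lemma B.1.

(iii) By (i), $\omega_{A_N}-w$ has constant sign. Its $L^1$ norm is therefore $p|N-n|/(nN)\le2\delta m/n$. Interpolation with the $L^4$ bound from (ii) gives $\|\omega_{A_N}-w\|_2\le C\delta^{1/3}m/n$. Now apply (A.1) to
$$A_N-A_n=N\tilde E\{(\omega_{A_N}-w)xx^T\}+(N/n-1)A_n. \qquad\square$$

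The next lemma restores balance after a small perturbation. Allowing $t$ to change is what keeps the constant bounded as $p/n\to1$.

**Lemma B.3.** *There are constants $C_1$ and $c_1>0$ with the following property. Let $A=G+H$, where $G\succeq0$ and $H=(1\pm\eta)t\Psi(A)$. Suppose that $t\ge C_1d$, $\tau_A\le2n$ and $\eta\le c_1$. Then there is a balanced triple $(G,t',A')$ with $|t'/t-1|\le C\eta$ and $A'=(1\pm C\eta)A$.*

**Proof.** On positive definite matrices with the same trace as $H$, use Hilbert's projective metric $\rho(B_1,B_2)=\log(\Lambda/\lambda)$, where $\lambda$ and $\Lambda$ are the extreme eigenvalues of $B_1^{-1}B_2$. Equality of traces gives $\lambda\le1\le\Lambda$. Let $\mathcal B$ be the closed ball of radius one about $H$, which is compact, and define
$$\mathcal T(B)=\frac{\operatorname{tr}H}{\operatorname{tr}\Psi(G+B)}\,\Psi(G+B).$$
For $B\in\mathcal B$, (A.2) and Lemma B.1(ii) give $\tau_{G+B}\asymp\tau_A$, $\tau_{G+B}\le10n$ and $B\succeq(ct/\tau_A)I$. Hence $\|R_{G+B}\|\le\tau_{G+B}/(4d)$ if $C_1$ is large.

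Take distinct $B_1,B_2\in\mathcal B$, and attach the subscript $i$ to quantities computed at $G+B_i$. Since $\lambda\le1\le\Lambda$, we have $\lambda R_2\preceq R_1\preceq\Lambda R_2$. Moreover,
$$\omega_2-\lambda\omega_1=\omega_1\omega_2\{1-\lambda+z^T(R_1-\lambda R_2)z\},$$
$$\Lambda\omega_1-\omega_2=\omega_1\omega_2\{\Lambda-1+z^T(\Lambda R_2-R_1)z\}.$$
Both expressions in braces are nonnegative, and their means sum to $(\Lambda-\lambda)\tau_2$. One of them has mean $T\ge(\Lambda-\lambda)\tau_2/2$. Its matrix has norm at most $(\Lambda-\lambda)\|R_2\|\le T/(2d)$.

Fix $\epsilon>0$. By Lemma B.1(i) and Markov's inequality, there is an event $\mathcal E$ of probability at least $1-\epsilon$ on which this expression is at least $c_\epsilon T$ and $\omega_i\ge c_\epsilon/\tau_i$ for $i=1,2$. By (A.1), we can choose $\epsilon$ so that $\tilde E(g_u1_{\mathcal E})\ge1/2$ for all unit $u$. Thus one of the matrices $\Psi_2-\lambda\Psi_1$ and $\Lambda\Psi_1-\Psi_2$ dominates $c(\Lambda-\lambda)I/\tau_1$, and the other is positive semidefinite.

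By Lemma B.1(iii), the eigenvalues of $\Psi_1^{-1}\Psi_2$ therefore lie in one of the intervals
$$[\lambda+c(\Lambda-\lambda),\ \Lambda],\qquad[\lambda,\ \Lambda-c(\Lambda-\lambda)].$$
Since $\log(\Lambda/\lambda)\le2$, it follows that
$$\rho(\mathcal TB_1,\mathcal TB_2)\le(1-c_2)\rho(B_1,B_2)$$
for a constant $c_2>0$.

Also $\rho(\mathcal TH,H)\le3\eta$. If $c_1\le c_2/3$, then $\mathcal T$ maps $\mathcal B$ into itself. Its iterates converge to a fixed point $H'$ with $\rho(H',H)\le3\eta/c_2$. Take $A'=G+H'$ and $t'=\operatorname{tr}H/\operatorname{tr}\Psi(A')$. The stated bounds follow from (A.2). □

**Lemma B.4.** *There is a constant $C_2$ with the following property. Let $(G,t,A)$ be balanced, with $\tau_A\le n$ and $t\ge C_2(d+K^2)$. Put $\ell=\lfloor t/2\rfloor$ and $\eta=(K^2/t)^{1/3}$, and let $x_1,\dots,x_\ell$ be new observations. With probability at least $1-C\eta$, there is a balanced triple $(G+\sum_{j\le\ell}x_jx_j^T,\,t',A')$ such that*
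$$|t'-(t-\ell)|\le C\eta t,\qquad |\tau_{A'}/\tau_A-1|\le C\eta,$$
$$\tilde E|\omega_{A'}-\omega_A|\le C\eta/\tau_A,\qquad S(A')=(1\pm C\eta)S(A).$$

**Proof.** Put $A^{(0)}=A$ and
$$A^{(j+1)}=A^{(j)}+x_{j+1}x_{j+1}^T-\Psi(A^{(j)}).$$
Use the subscript $j$ for quantities computed at $A^{(j)}$, and write $\tau=\tau_0$. Let $F_0=(0,S(A)^{1/2})^T$, of size $(p+K)\times K$, so that $F_0^TA^{-1}F_0=I$. Define
$$\Delta_j^2=(\tau_j/\tau-1)^2+\|\omega_0/\omega_j-1\|_2^2+\|F_0^T(A^{(j)})^{-1}F_0-I\|_F^2 .$$
Let $T$ be the first $j\le\ell$ with $\Delta_j>\eta$, and let $T=\ell$ if there is none.

*Bounds before stopping.* We claim that $A^{(j)}\succeq(ct/\tau)I$ for $j\le T$. We also claim that, if in addition $\Delta_j\le\eta$,
$$\|\omega_j\|_8\le C/\tau,\qquad \|\omega_j-\omega_0\|_{4/3}\le C\eta/\tau,\qquad \Psi_j=(1\pm C\eta)\Psi_0. \tag{B.1}$$
Suppose (B.1) holds at all earlier indices. For large $C_2$ we have $C\eta\le1/2$, so
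$$A^{(j)}\succeq(t-3\ell/2)\Psi_0\succeq(ct/\tau)I.$$
If $\Delta_j\le\eta$, Lemma B.1(iii) now gives the first bound in (B.1). Hölder's inequality gives the second. The third follows from the second, (A.1) and Lemma B.1(ii). This completes the induction.

*One update.* Fix $j<T$ and condition on the past. We treat two cases together:

- $y=z_{j+1}$, $\Gamma=R_j$, and $W$ is the upper left block of $\Psi_j$;
- $y=x_{j+1}$, $\Gamma=(A^{(j)})^{-1}$, and $W=\Psi_j$.

Write $\omega=\omega_j(z_{j+1})$. In both cases $W=\tilde E(\omega yy^T)$, $\|\Gamma\|\le C\tau/t$ and $\|W\|\le C/\tau$.

Put $\omega'=(1+y^T\Gamma y)^{-1}$ and $\Gamma_+=\Gamma-\omega'\Gamma yy^T\Gamma$. By the Sherman–Morrison formula and a Neumann series, the updated inverse is
$$\Gamma_{\rm new}=(\Gamma_+^{-1}-W)^{-1}=\Gamma_++\Gamma_+W\Gamma_++\Omega,\qquad 0\preceq\Omega\preceq Ct^{-2}\Gamma .$$
In the first case $\omega'=\omega$. In the second,
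$$0\le\omega-\omega'\le\omega^2\,y^T\{\Gamma-\operatorname{diag}(R_j,0)\}y.$$
The quadratic form here has rank $K$, and its $L^8$ norm is at most $CK\tau/t$ by (A.1).

Let $F$ be determined by the past, with at most $K$ columns and $F^T\Gamma F\preceq2I$. Put $b=F^T\Gamma y$ and $\tilde b=F^T\Gamma W\Gamma y$. We have $F^T\Gamma W\Gamma F=\tilde E(\omega bb^T)$ and $\omega'y^T\Gamma W\Gamma y\le C/t$. Expanding therefore gives
$$F^T(\Gamma_{\rm new}-\Gamma)F=-\{\omega bb^T-\tilde E(\omega bb^T)\}+\Xi, \tag{B.2}$$
where
$$\|\Xi\|_F\le(\omega-\omega')|b|^2+2\omega|b||\tilde b|+Ct^{-1}\omega|b|^2+CKt^{-2}.$$
By (A.1), $\||b|^2\|_8\le CK\tau/t$ and $\||\tilde b|^2\|_8\le CK\tau/t^3$. Hölder's inequality now yields
$$\tilde E\|\omega bb^T\|_F^2\le CK^2/t^2,\qquad(\tilde E\|\Xi\|_F^2)^{1/2}\le CK^2/t^2. \tag{B.3}$$

*Summing the updates.* In the second case take $F=F_0$. The first terms in (B.2) are martingale differences. Since $K^2\le t$, summing up to $T$ gives
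$$E\|F_0^T(A^{(T)})^{-1}F_0-I\|_F^2\le CK^2/t .$$

In the first case, fix a nonzero $a\in\mathbb R^p$ and take $F=a/(a^TR_ja)^{1/2}$. The positive process $\xi_j=a^TR_ja/a^TR_0a$ satisfies, for $j<T$,
$$E(\xi_{j+1}\mid\text{past})\ge(1-CK^2/t^2)\xi_j,\qquad E(\xi_{j+1}^2\mid\text{past})\le(1+CK^2/t^2)\xi_j^2.$$
Hence $E(\xi_T-1)^2\le CK^2/t$, uniformly in $a$.

We have $|\omega_0(a)/\omega_T(a)-1|\le|\xi_T-1|$. Integrating over $a$ with the law of $z$ bounds the mean of the second term of $\Delta_T^2$. Taking coordinate vectors for $a$ and using Minkowski's inequality bounds the mean of the first. Therefore
$$E\Delta_T^2\le CK^2/t=C\eta^3,\qquad P(\Delta_T>\eta)\le C\eta .$$

*Restoring balance.* On the event $\Delta_T\le\eta$ we have $T=\ell$, and (B.1) holds for all $j\le\ell$. Then $A^{(\ell)}=G+\sum_{j\le\ell}x_jx_j^T+H$, where
$$H=t\Psi_0-\sum_{j<\ell}\Psi_j=(1\pm C\eta)(t-\ell)\Psi_\ell .$$
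For large $C_2$, Lemma B.3 applies. It gives a balanced triple with $|t'-(t-\ell)|\le C\eta t$ and $A'=(1\pm C\eta)A^{(\ell)}$. This triple is a measurable function of the observations, being a limit of iterates. The other three conclusions follow from $\Delta_\ell\le\eta$, (B.1) and (A.2). □
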